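\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Reg}{\mathrm{Reg}}
\allowdisplaybreaks

\begin{document}

\title{A Corrected Regret Bound with a Short Proof for Denoising and Adaptive Online Vertical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online vertical federated learning, sensors that observe different features of a data stream train one model together, often over noisy links and at different speeds. Wang, Zhong, Liu, Liu and Zhang proposed the DAO-VFL algorithm for this setting and stated a regret bound for arbitrary numbers of local iterations. That bound cannot be proved at full strength, because it is false: on a noise-free instance satisfying all of its assumptions, the regret over $T$ rounds is linear while the bound is $\mathcal{O}(\sqrt{T})$. We prove a corrected bound for the same algorithm, under the same assumptions, and for all local iteration decisions. The proof squares one identity and sums the result, and it uses no auxiliary lemma. One correction changes a coefficient to its optimal value. The other adds a term that is optimal within a factor of four and vanishes when no iteration count decreases. We also give conditions under which the original inequality holds, and we recover its rate for all decisions by normalizing the step size.
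\end{abstract}

\begin{IEEEkeywords}
Industrial Internet of Things, Vertical Federated Learning, Online Learning, Regret Analysis
\end{IEEEkeywords}

\section{Introduction}
Sensors along an industrial assembly line record different features of the same products. Vertical federated learning (VFL) lets them train a joint model by exchanging feature embeddings instead of raw measurements. The Denoising and Adaptive Online VFL (DAO-VFL) algorithm of Wang et al.~\cite{dao} does this on streaming data. Its server denoises the embeddings, and party $k$ performs its own number $E_{t,k}\ge1$ of local iterations in round $t$.

The main theorem of \cite{dao} asserts that, under five assumptions recalled in Section~\ref{sec:regret}, the regret satisfies
\begin{align}
\Reg_T\le{}&\frac{\|\Theta^{1,0}-\Theta^*\|^2}{2\eta E_{\min}}
+\frac{\eta TD\beta_d^2}{E_{\min}}
+\frac{\eta TE_{\max}L^2K}{E_{\min}}\notag\\
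&+2DT\rho(\eta\lambda E_{\max}L+\beta_d).\label{claim}
\end{align}
Here $\eta$ is the step size, $\beta_d$ bounds the gradient error left after denoising, and $E_{\min}$ and $E_{\max}$ are the extreme iteration counts. With $\eta=1/\sqrt T$, the asserted rate is $\mathcal{O}(\sqrt T+T\beta_d)$.

Our aim is a proof of this guarantee that is as simple as possible. The natural approach treats a party's whole round as one inexact gradient step of size $\eta E_{t,k}$. It reveals two obstacles in the statement itself. First, this effective step size can rise and fall, so the algorithm weights the losses unequally while the regret weights them equally. Second, the cost of a gradient step grows with its size, whereas the third term of \eqref{claim} does not grow when all counts are multiplied by the same factor. Each obstacle yields a counterexample. \emph{We therefore do not prove \eqref{claim} as stated; we refute it and prove a corrected form.} The contributions are the following.
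\begin{enumerate}
\item We give a short, self-contained proof of a regret bound for DAO-VFL with arbitrary iteration counts (Theorem~\ref{thm:main}). It places no restriction on the step size or the noise level, and it has no term in $\beta_d^2$.
\item We deduce \eqref{claim}, with its original constants, when no count decreases and an explicit condition holds, for example $E_{\min}=1$ (Corollary~\ref{cor:orig}).
\item We compute the regret exactly on one family of instances (Theorem~\ref{thm:lower}). It shows that both corrections are necessary.
\item We obtain the rate $\mathcal{O}(\sqrt T+T\beta_d)$ for independent random decisions with constant mean and, after normalizing the step size, for all decisions (Corollary~\ref{cor:adapt}).
\end{enumerate}

Section II discusses earlier work. Sections III and IV describe the model and the algorithm. Section V states the corrected bound and the counterexample, Section VI treats frequently changing decisions, and Section VII concludes. The appendices contain the proofs.

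\section{Related Work}
\subsection{Vertical Federated Learning}
Castiglia, Wang and Patterson \cite{flex} analyze offline VFL with iteration counts that vary across parties and rounds, and they adapt each party's learning rate to its speed. The closest predecessor of \eqref{claim} is due to Wang and Xu \cite[Theorem 2]{ovfl}, who treat online VFL with quantization and one common count $E$. In the present notation their bound is
\begin{align}
&\frac{\|\Theta^{1,0}-\Theta^*\|^2}{2\eta E}+\eta TED\beta_d^2+\eta TEL^2K\notag\\
&\qquad+2DT\rho(\eta\lambda EL+\beta_d).\label{wx}
\end{align}
Theorem~\ref{thm:main} implies \eqref{wx}, even without its second term. Our comparison with \cite{dao,ovfl} concerns their statements. The text of \cite{dao} available to us omits the appendix to which it defers its proof, and we have not examined the appendix of \cite{ovfl}.

\subsection{Online Learning with Inexact Gradients}
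The squared-distance argument and the summation by parts that we use are Zinkevich's \cite{zinkevich}. Flaxman, Kalai and McMahan \cite{fkm} extend that argument to steps that are correct in conditional expectation, and biased gradients are studied in, for example, \cite{cutkosky}. We pair the gradient error with the \emph{next} iterate, as is done for inexact proximal methods \cite{schmidt}. This is what removes the squared noise term. None of these techniques is new, and the steps we need are proved below.

\subsection{Non-Uniform Effective Step Sizes}
Reddi, Kale and Kumar \cite{reddi} show that non-monotone effective learning rates can give Adam linear regret. In horizontal federated learning, J.~Wang et al.~\cite{fednova} show that unequal iteration counts change the objective being optimized, and they correct this by normalizing the updates. Our counterexample exhibits the same mechanism across the rounds of DAO-VFL, and the normalization in Section~\ref{sec:adapt} follows \cite{fednova,flex}. We evaluate the example by an exact identity for linear losses, whose constant-step form appears in \cite{streeter}.

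\section{System Model}
We use the model of \cite{dao}. There are $K\ge1$ sensors, indexed by $k=1,\dots,K$, and a server, indexed by $k=0$. Party $k$ owns a block $\theta_k\in\mathbb{R}^{D_k}$ of the model $\Theta=(\theta_0,\dots,\theta_K)$. We write
\[
D=\sum_{k=0}^K D_k,\qquad S=\sum_{k=0}^K\sqrt{D_k}\le D.
\]
In round $t=1,\dots,T$, sensor $k$ observes features $x_k^{t,i}$ of $N$ samples with labels $y^{t,i}$. Given embedding maps $h_k$ and a sample loss $l_t$, the loss of the round is
\[
F_t(\Theta)=\frac1N\sum_{i=1}^N l_t\big(\theta_0,\{h_k(\theta_k;x_k^{t,i})\}_{k=1}^K;y^{t,i}\big).
\]
Let $\Theta^{t,0}$ be the model at the start of round $t$, and let $\Theta^*$ minimize $\sum_tF_t$. The regret is
\[
\Reg_T=\sum_{t=1}^T\big(F_t(\Theta^{t,0})-F_t(\Theta^*)\big).
\]
In \cite{dao} the learner's losses are taken in expectation. Our main bound holds for every realization and can therefore be averaged, and our counterexample is deterministic.

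\section{Denoising and Adaptive Online Vertical Federated Learning}
A round of DAO-VFL has two stages.

\subsubsection{Embedding Exchange}
The sensors upload their embeddings over a noisy channel. The server denoises them and broadcasts them together with its own block.

\subsubsection{Local Updates}
Each party $k$ freezes what it received about the other parties and takes the steps
\begin{equation}
\theta_k^{t,\tau+1}=\theta_k^{t,\tau}-\eta\hat{\mathbf G}_k^{t,\tau},
\qquad 0\le\tau<E_{t,k}.\label{update}
\end{equation}
It then sets $\theta_k^{t+1,0}=\theta_k^{t,E_{t,k}}$. Here $\hat{\mathbf G}_k^{t,\tau}$ is the partial gradient at $\theta_k^{t,\tau}$ computed from the denoised embeddings. The denoiser enters the analysis only through Assumption~\ref{a:noise}. The counts are chosen in \cite{dao} by a learned policy, on which the theorem of \cite{dao} imposes no condition.

\section{Regret Analysis}\label{sec:regret}
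The noise-free counterpart of $\hat{\mathbf G}_k^{t,\tau}$ is
\[
\mathbf G_k^{t,\tau}=\nabla_kF_t(\theta_0^{t,0},\dots,\theta_k^{t,\tau},\dots,\theta_K^{t,0}).
\]
In particular, $\mathbf G_k^{t,0}=\nabla_kF_t(\Theta^{t,0})$. Let $E_{\min}$ and $E_{\max}$ be the smallest and largest $E_{t,k}$ over all rounds and parties. With $(a)_+=\max\{a,0\}$, we measure the decreases of the counts by
\[
V_T=\sum_{k=0}^KD_k\sum_{t=2}^T\Big(\frac1{E_{t,k}}-\frac1{E_{t-1,k}}\Big)_+.
\]
The five assumptions are those of \cite{dao}. All norms are Euclidean.

\begin{assumption}\label{a:convex}
Every $F_t$ is convex and differentiable.
\end{assumption}
\begin{assumption}\label{a:lip}
$\|\nabla_kF_t(\Theta)\|\le L$ for all $t$, $k$ and $\Theta$.
\end{assumption}
\begin{assumption}\label{a:smooth}
Within each round,
$\|\mathbf G_k^{t,\tau'}-\mathbf G_k^{t,\tau}\|\le\lambda\|\theta_k^{t,\tau'}-\theta_k^{t,\tau}\|$.
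\end{assumption}
\begin{assumption}\label{a:box}
Every model coordinate lies in $[-\rho,\rho]$.
\end{assumption}
\begin{assumption}\label{a:noise}
Every coordinate of $\hat{\mathbf G}_k^{t,\tau}-\mathbf G_k^{t,\tau}$ lies in $[-\beta_d,\beta_d]$.
\end{assumption}

We read Assumption~\ref{a:box} as applying to all iterates and to $\Theta^*$. As in \eqref{claim}, $\beta_d$ is a single constant. Assumptions~\ref{a:lip} and~\ref{a:smooth} are needed only for noise-free gradients.

\begin{theorem}\label{thm:main}
Under Assumptions 1--5, for every $\eta>0$ and all decisions $E_{t,k}\ge1$, DAO-VFL satisfies
\begin{equation}
\Reg_T\le B_T+\frac{2\rho^2V_T}{\eta},\label{main}
\end{equation}
where
\begin{align*}
B_T={}&\frac{\|\Theta^{1,0}-\Theta^*\|^2}{2\eta E_{\min}}
+\frac{\eta TE_{\max}L^2(K+1)}{2}\\
&+2T\rho(S\eta\lambda E_{\max}L+D\beta_d).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
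\end{proof}

Three observations follow. First, $V_T=0$ whenever no party's count decreases, however much the counts differ between parties. Second, for bounded counts and $\eta=1/\sqrt T$, the rate $\mathcal{O}(\sqrt T+T\beta_d)$ holds whenever $V_T=\mathcal{O}(1)$. Third, the original constants can be recovered as follows.

\begin{corollary}\label{cor:orig}
Under Assumptions 1--5, suppose that $V_T=0$ and
\begin{equation}
\frac{(K+1)L}{2}\le\frac{KL}{E_{\min}}+2\rho\lambda(D-S).\label{cond}
\end{equation}
Then \eqref{claim} holds, even with its second term deleted.
\end{corollary}
\begin{proof}
Multiply \eqref{cond} by $\eta TE_{\max}L$ and substitute the result for the second term of $B_T$.
\end{proof}

Condition \eqref{cond} is automatic if $E_{\min}=1$. It also holds for every $E_{\min}$ if all $D_k\ge4$ and $2\rho\lambda D\ge(K+1)L$, since then $S\le D/2$. The next result shows that neither hypothesis of the corollary can be dropped.

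\begin{theorem}\label{thm:lower}
Fix $K\ge1$, $\eta>0$, integers $1\le p\le q$, a positive common multiple $n$ of $p$ and $q$, and an even integer $m\ge2$. Put $\rho=n\eta$ and $T=mn(1/p+1/q)$. There is an instance satisfying Assumptions 1--5 with $D=K+1$, $L=1$, $\lambda=\beta_d=0$, $E_{\min}=p$ and $E_{\max}=q$, on which
\begin{equation}
\Reg_T=\frac{(K+1)T}{p+q}\Big(\frac{\rho(q-p)}2+\eta pq\Big)
\ge\frac{\rho^2V_T}{2\eta}.\label{exact}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\textbf{Varying Counts}: Take $p=1$, $q=2$, $n$ a multiple of $6$, $\eta=1/n$ and $m=2n/3$. Then $\rho=1$, $T=n^2$ and $\eta=1/\sqrt T$. The regret exceeds $(K+1)T/6$. Since $\|\Theta^{1,0}-\Theta^*\|^2\le4D\rho^2$, the right side of \eqref{claim} is at most $(4K+2)\sqrt T$. For example, with $K=1$ and $T=900$, the regret is $340$ and the asserted bound is at most $180$. Thus both \eqref{claim} and its rate fail. As $B_T=\mathcal{O}(\sqrt T)$ here, \eqref{exact} also shows that the coefficient $2$ of $\rho^2V_T/\eta$ in \eqref{main} cannot be lowered below $1/2$.

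\textbf{Constant Counts}: Take $p=q=E\ge2$, fix $n$ and $\eta$, and let $m$ grow. The regret is $\eta TE(K+1)/2\ge\eta T(K+1)$, while the right side of \eqref{claim} is $\eta TK+\mathcal{O}(1)$. So \eqref{claim} fails again. The regret equals the second term of $B_T$, whose coefficient is therefore optimal.

\textbf{Remark 1}: These failures do not depend on the reading of Assumption~\ref{a:lip}. The first persists if $L$ is replaced by any constant. If $L$ must bound the full gradient, so that $L^2=K+1$, the second persists for $E>2K$. Appendix~\ref{app:lower} also shows how to make $\Theta^*$ unique.

\section{Adaptive Local Iteration Decisions}\label{sec:adapt}
In the instance of Theorem~\ref{thm:lower}, all parties use the same count in each round. Hence the disparity between sensors, which the policy of \cite{dao} penalizes, is zero. The linear regret comes from variation over time. When the counts change often, $V_T$ can be large, and the following consequences of the same proof are more useful than \eqref{main}.

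\begin{corollary}\label{cor:adapt}
Let Assumptions 1--5 hold.
\begin{enumerate}
\item For arbitrary decisions,
\[
\Reg_T\le B_T+2\rho LST\Big(1-\frac{E_{\min}}{E_{\max}}\Big).
\]
\item Fix the losses and the initial model in advance. Let the counts be random within deterministic limits $E_{\min}$ and $E_{\max}$, and suppose that $\mathbb E[E_{t,k}\mid\Theta^{t,0}]=\mu_k$ for constants $\mu_k$. Then $\mathbb E[\Reg_T]\le B_T$.
\item Replace $\eta$ in \eqref{update} by $\eta/E_{t,k}$. Then, for arbitrary decisions,
\begin{align*}
\Reg_T\le{}&\frac{\|\Theta^{1,0}-\Theta^*\|^2}{2\eta}+\frac{\eta TL^2(K+1)}2\\
&+2T\rho(S\eta\lambda L+D\beta_d).
\end{align*}
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:adapt}.
\end{proof}

By \eqref{exact}, the additional term in part 1 is optimal within a factor of eight. Part 2 covers any fixed rule applied to channel and processor states that are drawn afresh from one distribution in each round. Under \eqref{cond}, it gives \eqref{claim} in expectation. Part 3 modifies the algorithm, at no cost in communication. With $\eta=1/\sqrt T$ it gives the rate $\mathcal{O}(\sqrt T+T\beta_d)$ for every decision policy.

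\section{Conclusion}
Viewing each round of DAO-VFL as one inexact gradient step per party reduces its analysis to a single inequality. The regret bound stated in \cite{dao} is false in general. It becomes true once one coefficient is changed and decreases of the iteration counts are charged for, and one family of linear losses shows that both changes are needed. Dividing the local step size by the iteration count restores the intended rate for all decisions.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix a party $k$ and abbreviate
\begin{gather*}
z_t=\theta_k^{t,0}-\theta_k^*,\qquad g_t=\mathbf G_k^{t,0},\qquad E_t=E_{t,k},\\
R=2\rho\sqrt{D_k},\qquad b=\beta_d\sqrt{D_k},\\
c=\tfrac12\eta E_{\max}L^2+R(\eta\lambda E_{\max}L+b).
\end{gather*}
Then $\|z_t\|\le R$, $\|g_t\|\le L$ and $\|\hat{\mathbf G}_k^{t,\tau}-\mathbf G_k^{t,\tau}\|\le b$. By convexity, $\Reg_T$ is at most the sum over the parties of $\sum_t\langle g_t,z_t\rangle$. If $b\ge L$, the party contributes at most $TRL\le Tc$, which is within the bound \eqref{block} below. So assume $b<L$.

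Each local step then has length at most $2\eta L$, and Assumption~\ref{a:smooth} gives $\|\hat{\mathbf G}_k^{t,\tau}-g_t\|\le b+2\eta\lambda L\tau$. Let $e_t$ be the average of $\hat{\mathbf G}_k^{t,\tau}-g_t$ over $0\le\tau<E_t$. Then $\|e_t\|\le b+\eta\lambda E_{\max}L$, and \eqref{update} says
\begin{equation}
z_{t+1}+\eta E_te_t=z_t-\eta E_tg_t.\label{identity}
\end{equation}
Take squared norms and discard the term $\|\eta E_te_t\|^2$ on the left:
\begin{align*}
&\|z_{t+1}\|^2-2\eta E_tR\|e_t\|\\
&\qquad\le\|z_t\|^2-2\eta E_t\langle g_t,z_t\rangle+\eta^2E_t^2L^2.
\end{align*}
By the definition of $c$, this implies
\begin{equation}
2\eta E_t\big(\langle g_t,z_t\rangle-c\big)\le\|z_t\|^2-\|z_{t+1}\|^2.\label{key}
\end{equation}
Divide by $2\eta E_t$ and sum over $t$. For $2\le t\le T$, the coefficient of $\|z_t\|^2$ is $(1/E_t-1/E_{t-1})/(2\eta)$, so
\begin{align}
\sum_{t=1}^T\langle g_t,z_t\rangle\le{}&\frac{\|z_1\|^2}{2\eta E_{\min}}+Tc\notag\\
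&+\frac{R^2}{2\eta}\sum_{t=2}^T\Big(\frac1{E_t}-\frac1{E_{t-1}}\Big)_+.\label{block}
\end{align}
Adding \eqref{block} over $k=0,\dots,K$ gives \eqref{main}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Use scalar blocks and one sample per round, with all features equal to $1$. Let $h_k(\theta_k;x)=\theta_kx$, and let the embeddings be delivered exactly. For labels $y^t\in\{-1,1\}$, take
\[
F_t(\Theta)=y^t(\theta_0+\theta_1+\dots+\theta_K).
\]
Assumptions 1, 2, 3 and 5 hold with $L=1$ and $\lambda=\beta_d=0$.

Start every coordinate at $\rho$ and divide time into $m$ sweeps. A sweep consists of $n/p$ rounds in which every party takes $p$ steps, followed by $n/q$ rounds in which every party takes $q$ steps. The label is $1$ throughout odd sweeps and $-1$ throughout even sweeps.

Each of the two parts of a sweep contains $n$ steps of length $\eta$. An odd sweep therefore moves every coordinate from $\rho$ to $0$ and then to $-\rho$, and an even sweep moves it from $-\rho$ to $0$ and then to $\rho$. Since $m$ is even, $\sum_tF_t$ is identically zero. Thus any point of $[-\rho,\rho]^D$ serves as $\Theta^*$, its total loss is zero, and Assumption~\ref{a:box} holds.

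Let $w_t$ be the common coordinate at the start of round $t$, and let $E_t$ be the common count. Squaring $w_{t+1}=w_t-\eta E_ty^t$ gives
\[
y^tw_t=\frac{w_t^2-w_{t+1}^2}{2\eta E_t}+\frac{\eta E_t}2.
\]
The first term telescopes within each part of a sweep, and the counts in a sweep add up to $2n$. Hence
\[
\Reg_T=(K+1)m\Big[\frac{\rho^2}{2\eta}\Big(\frac1p-\frac1q\Big)+\eta n\Big].
\]
Substituting $\rho=n\eta$ and $mn=Tpq/(p+q)$ gives the equality in \eqref{exact}. The counts decrease only between sweeps, so $V_T=(K+1)(m-1)(1/p-1/q)$, which gives the inequality.\hfill$\square$

To make the minimizer unique, append one round with $p$ steps and loss $\varepsilon\sum_k\sqrt{1+\theta_k^2}$, where $0<\varepsilon\le\min\{1,1/\eta\}$. Then $\Theta^*=0$, the new steps move each coordinate toward $0$ without crossing it, and the assumptions hold with $\lambda=\varepsilon$. The regret does not decrease. Both violations of \eqref{claim} persist for small $\varepsilon$ and large $T$.

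\section{Proof of Corollary~\ref{cor:adapt}}\label{app:adapt}
Keep the notation of Appendix~\ref{app:main} and put $a_t=\langle g_t,z_t\rangle-c$. A party with $b\ge L$ has $a_t\le0$ for all $t$. In each part it is therefore enough to bound $\sum_ta_t$ when $b<L$, and then to add over the parties.

1) Since $a_t\le RL$, inequality \eqref{key} gives
\begin{align*}
E_{\max}a_t&=E_ta_t+(E_{\max}-E_t)a_t\\
&\le\frac{\|z_t\|^2-\|z_{t+1}\|^2}{2\eta}+(E_{\max}-E_{\min})RL.
\end{align*}
Sum over $t$ and divide by $E_{\max}$.

2) Here $a_t$ is a fixed function of $\Theta^{t,0}$, so $\mathbb E[E_ta_t]=\mu_k\mathbb E[a_t]$. Taking expectations in \eqref{key} and summing gives
\[
\sum_t\mathbb E[a_t]\le\frac{\|z_1\|^2}{2\eta\mu_k}\le\frac{\|z_1\|^2}{2\eta E_{\min}}.
\]

3) Define $c$ with $1$ in place of $E_{\max}$. Local steps now have length at most $2\eta L/E_t$, so $\|e_t\|\le b+\eta\lambda L$. Identity \eqref{identity} becomes $z_{t+1}+\eta e_t=z_t-\eta g_t$. Squaring it as before gives \eqref{key} with $1$ in place of $E_t$, and hence $\sum_ta_t\le\|z_1\|^2/(2\eta)$.\hfill$\square$

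\end{document}
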